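# On the Exact Price of Universality for Online Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, over any symmetric data domain, lazy Mirror Descent with suitable regularizers matches the worst-case regret of any online algorithm within a factor of two, against every comparator and at every time simultaneously. No smaller factor is possible. With one fixed regularizer, the factor $6002\log^2 n$ in the universality theorem of Srebro, Sridharan and Tewari becomes $2^{1-1/q}+o(1)$.

## 1 Introduction

Mirror Descent [13, 2] turns a convex regularizer into a first-order method. Its lazy form, also called dual averaging or Follow the Regularized Leader, remembers only the sum of the past gradients. If the regularizer may follow a schedule [15], this form includes exponential weights, the mean play of Follow the Perturbed Leader [1], and many parameter-free methods. Srebro, Sridharan and Tewari [19] proved that little is lost by using Mirror Descent. If the minimax cumulative regret is at most $Vn^{1-1/q}$ for all $n$, then for each $n>e^{q-1}$ some regularizer attains this bound up to a factor $6002\log^2 n$.

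In this paper we extend universality from the minimax value to an algorithm's entire regret profile, and we find its exact price.

* **Every comparator and every time.** If any algorithm has regret at most $B(u,n)$ against each comparator $u$ at each time $n$, then lazy Mirror Descent attains $2B(u,n)$. If $B$ is concave and nondecreasing in $n$, one regularizer with one extra coordinate and a constant step size attains $B(u,2n)$. The constraint set need not be bounded or symmetric (Theorem 5).
* **The setting of [19].** With a fixed regularizer on the original domain, the factor $6002\log^2n$ becomes $2^{1-1/q}+o(1)$, and it never exceeds $3$ (Theorem 6).
* **Two is optimal.** There are symmetric polytopes on which lazy Mirror Descent, with any sequence of regularizers, suffers $2-\varepsilon$ times the minimax regret (Theorem 7).

We first analyze Mirror Descent under a smoothness condition imposed at a single scale (Section 3). We then attach a potential to every achievable bound (Section 4) and relate these potentials to the value of the game (Section 5). This yields the upper bounds (Section 6). The lower bound, which needs a new construction, is in Section 7. Section 8 gives examples, including second-order bounds, for which nothing at all is lost. The lemmas are proved in the Appendix.

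The theorem of [19] builds on work of Sridharan and Tewari [20] and Pisier [16]. The strongest later version known to us is due to Gatmiry, Schneider and Jegelka [9]. For symmetric bodies in finite dimension and $q=2$, they replace the logarithmic factor by a universal constant, using the lazy update. Comparator-dependent guarantees have been studied for particular geometries [5, 10, 11, 12], and Foster, Rakhlin and Sridharan [6] ask in general which such guarantees are achievable.

Our potential is an extremal function of the kind used by Burkholder and Pisier, developed for online learning in [7, 8]. The idea of predicting with its derivative appears in [7]. A factor two is familiar from sequential symmetrization [18], and our proof of the bound $2B$ follows the Rademacher relaxation of Rakhlin, Shamir and Sridharan [17]. The general algorithms of [17, 8] solve a minimax problem in each round. We show that a subgradient of a convex potential can always be played instead, and that doing so can really cost a factor of two.

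## 2 Online Convex Learning and Achievable Bounds

The data domain $\mathcal X$ is convex and centrally symmetric. As in [19], we assume that its Minkowski functional is a norm on its span $E$. Predictors lie in $E^*$, with norm $\|w\|=\sup_{x\in\mathcal X}\langle x,w\rangle$. The constraint set $\mathcal W\subset E^*$ is nonempty, convex and weak* closed. Closedness ensures that the minimizers defining the algorithms exist; in finite dimension it is ordinary closedness. We write $h(\theta)=\sup_{u\in\mathcal W}\langle\theta,u\rangle$.

In round $t$ an algorithm picks $w_t\in\mathcal W$ as a function of the past, and then observes $x_t\in\mathcal X$. Its regret against $u$, and the value of the game, are
$$R_n(u)=\sum_{t=1}^n\langle x_t,w_t-u\rangle,\qquad V_n=\inf_{\text{algorithms}}\ \sup_{x_1,\dots,x_n}\ \sup_{u\in\mathcal W}R_n(u).$$
These quantities are cumulative, so they are $n$ times those of [19]. If a convex cost $f_t$ has a subgradient $x_t\in\mathcal X$ at $w_t$, then $f_t(w_t)-f_t(u)\le\langle x_t,w_t-u\rangle$. Our upper bounds therefore cover all the cost classes of [19].

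**Definition 1.** A real-valued function $B(u,n)$ is *achievable* if, for every $\varepsilon>0$, some algorithm satisfies $R_n(u)\le B(u,n)+\varepsilon$ for all $n\ge0$, all $u\in\mathcal W$ and all sequences. We call $B$ *concave* if each $B(u,\cdot)$ is a concave nondecreasing function on $[0,\infty)$.

For any algorithm, the profile $B(u,n)=\sup_{x_1,\dots,x_n}R_n(u)$ is achievable whenever it is finite. An achievable bound has $B(u,0)\ge0$. If it is also concave, then $B(u,2n)\le2B(u,n)$.

## 3 Mirror Descent and Approximate Smoothness

We absorb the step size into the regularizer $\Psi$. Mirror Descent starts at $w_1\in\operatorname{argmin}_{\mathcal W}\Psi$ and updates
$$w_{t+1}\in\operatorname*{argmin}_{w\in\mathcal W}\ \langle x_t,w\rangle+\Psi(w)-\Psi(w_t)-\langle g_t,w-w_t\rangle,$$
where $g_t=\nabla\Psi(w_t)$. For nondifferentiable $\Psi$, a *run* of Mirror Descent may use any subgradients $g_t\in\partial\Psi(w_t)\cap E$ that certify optimality. That is, with $g_0=x_0=0$,
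$$\langle g_{t+1}-g_t+x_t,\ u-w_{t+1}\rangle\ge0\qquad(u\in\mathcal W,\ t\ge0).\tag{1}$$

*Lazy Mirror Descent*, with regularizers $\Psi_1,\Psi_2,\dots$ chosen in advance, plays
$$w_t\in\operatorname*{argmin}_{w\in\mathcal W}\ \Psi_t(w)-\langle\theta_{t-1},w\rangle,\qquad \theta_t=-\sum_{i\le t}x_i.\tag{2}$$
Regularizers may take the value $+\infty$, though not identically, and ties are broken arbitrarily. For a fixed regularizer the two methods agree when $g_{t+1}=g_t-x_t$, that is, when the Bregman projection is inactive.

Our regularizers are conjugates of convex functions $f:E\to\mathbb R\cup\{+\infty\}$ satisfying
$$f(\theta+y)\le f(\theta)+h(y)\qquad(\theta,y\in E).\tag{3}$$
If such an $f$ is bounded above near $\theta$, then
$$\emptyset\ne\partial f(\theta)=\operatorname*{argmin}_{w\in\mathcal W}\ f^*(w)-\langle\theta,w\rangle.\tag{4}$$
Indeed, $f$ is continuous at $\theta$, so it has a subgradient there. By (3), every subgradient $w$ satisfies $\langle y,w\rangle\le h(y)$ for all $y$, so it lies in $\mathcal W$ by separation. The equality in (4) is then the equality case of the Fenchel–Young inequality.

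**Lemma 1.** Let $\Phi:E\to\mathbb R$ be convex and continuous, with $\Phi(0)\le0$ and $\Phi\ge h-b$. Suppose that
$$\Phi(\theta+x)\le\Phi(\theta)+\langle x,w\rangle+\mu\qquad(\theta\in E,\ x\in\mathcal X,\ w\in\partial\Phi(\theta)).$$
Then every run of Mirror Descent with $\Psi=\Phi^*$ has $R_n(u)\le b+\mu n$. If $\Phi$ satisfies (3), the lazy update is well defined and is such a run.

In $\mathbb R^d$, adding $\varepsilon\|\theta\|_2^2$ to $\Phi$ makes $\Psi$ finite and differentiable everywhere, and increases $\mu$ by $O(\varepsilon)$. Requiring a differentiable regularizer thus costs arbitrarily little.

## 4 Martingales and Achievable Bounds

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. Consider triples $(\tau,M,u)$ in which:

* $\tau\ge0$ is a bounded stopping time;
* $M=\sum_{i\le\tau}\sigma_ix_i(\sigma_1,\dots,\sigma_{i-1})$, with each $x_i$ taking values in $\mathcal X$;
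* $u$ is a $\mathcal W$-valued function of $\sigma_1,\dots,\sigma_\tau$.

Define
$$U(\theta,s)=\sup_{(\tau,M,u)}\mathbb E\big[\langle\theta+M,u\rangle-B(u,s+\tau)\big].\tag{5}$$
Here $s\ge0$ is an integer, or any nonnegative real number if $B$ is concave.

**Lemma 2.** If $B$ is achievable, then:

* (a) $U(0,0)\le0$, and $U(\theta,s)\ge\langle\theta,u\rangle-B(u,s)$ for all $u\in\mathcal W$.
* (b) $U(\theta+x,s+1)+U(\theta-x,s+1)\le2U(\theta,s)$ for all $x\in\mathcal X$.
* (c) $U(\cdot,s)$ is convex and satisfies (3). If $B$ is concave, $U$ is jointly convex and nonincreasing in $s$.
* (d) For each integer $t\ge0$, $U(\cdot,t)$ is bounded above on $t\mathcal X$.

## 5 Value and Smooth Potentials

The value $V_n$ allows a different algorithm for each horizon, whereas an achievable bound must hold at all times. The next lemma passes from the first to the second.

**Lemma 3.** If $V_n<\infty$, then $B(t)=V_n\lceil t/n\rceil$ is achievable. If $V>0$ and $V_t\le Vt^{1-1/q}$ for all $t\ge1$, where $q\ge2$, then
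$$B(t)=Vt^{1-1/q}+V\sqrt{8t\ln(t+1)}$$
is achievable and concave.

For $q>2$ the second term is of lower order. For $q=2$ we use Gaussian scaling instead.

**Lemma 4.** Suppose $\liminf_N V_N/\sqrt N\le V$. Then there is a convex Lipschitz function $G\ge h$ that satisfies (3), has $G(0)\le V$, and obeys
$$G(\theta+sx)\le G(\theta)+s\langle x,w\rangle+Vs^2/2\qquad(s\in\mathbb R,\ x\in\mathcal X,\ w\in\partial G(\theta)).$$

## 6 Optimality of Mirror Descent

All guarantees in this section hold for every sequence in $\mathcal X$.

**Theorem 5.** Let $B$ be achievable.

1. There are convex regularizers $\Psi_1,\Psi_2,\dots$ for which lazy Mirror Descent satisfies
$$R_n(u)\le2B(u,n)\qquad\text{for all }n\text{ and all }u\in\mathcal W.$$
2. If $B$ is concave, there is a single convex regularizer $\Psi$ on $\mathcal W\times\mathbb R_+$ with the following property. Lazy Mirror Descent with $\Psi$, fed the gradients $(x_t,2)$ and playing the first component of its iterate, satisfies
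$$R_n(u)\le B(u,2n)\qquad\text{for all }n\text{ and all }u\in\mathcal W.$$
3. If $B$ is concave and does not depend on $u$, then for each $n\ge1$ there is a fixed $\Psi$ for which Mirror Descent on $\mathcal W$, lazy or not, satisfies $R_n(u)\le B(2n)$ for all $u\in\mathcal W$.

*Proof.* Let $U$ be given by (5).

*Part 1.* Write $U_t=U(\cdot,t)$ and take $\Psi_t=2U_t^*$. The point $y=\theta_{t-1}/2$ is interior to $t\mathcal X$. By Lemma 2(c,d) and (4), the update is well defined and $w_t\in\partial U_t(y)$. Using convexity, then Lemma 2(b), then the subgradient inequality,
$$\begin{aligned}U_t(\theta_t/2)&\le\tfrac12U_t(y)+\tfrac12U_t(y-x_t)\\&\le U_{t-1}(y)+\tfrac12\big(U_t(y)-U_t(y+x_t)\big)\\&\le U_{t-1}(\theta_{t-1}/2)-\tfrac12\langle x_t,w_t\rangle.\end{aligned}$$
Summing over $t$ and applying Lemma 2(a) gives $\frac12\langle\theta_n,u\rangle-B(u,n)\le-\frac12\sum_t\langle x_t,w_t\rangle$. This is the claim.

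*Part 2.* Let $f(\theta,r)=U(\theta,1-r)$ for $r\le1$, and $f=+\infty$ otherwise. Take $\Psi=f^*$. By Lemma 2(c), $f$ is convex and satisfies (3) for the set $\mathcal W\times\mathbb R_+$.

In round $t$, put $\theta=\theta_{t-1}$ and $s=2t-1$. The function $U$ is bounded above on the convex hull of $(0,0)$ and $2t\mathcal X\times\{2t\}$, and $(\theta,s)$ is interior to this hull. By (4), the iterate $(w_t,\lambda_t)$ exists and is a subgradient of $f$ at $(\theta,-2(t-1))$. Hence
$$U(\theta+x_t,s+1)\ge U(\theta,s)+\langle x_t,w_t\rangle-\lambda_t,\qquad U(\theta,s-1)\ge U(\theta,s)+\lambda_t.$$
Adding these inequalities cancels $\lambda_t$. Lemma 2(b) then gives
$$U(\theta_t,2t)\le2U(\theta,s)-U(\theta+x_t,s+1)\le U(\theta_{t-1},2t-2)-\langle x_t,w_t\rangle.$$
Sum over $t$ and apply Lemma 2(a).

*Part 3.* Choose a line $b+\lambda s\ge B(s)$ with equality at $s=2n$. This linear bound is achievable, and its potential (5) has the form $\Phi(\theta)-\lambda s$. The set $\mathcal W$ is bounded, because the one-round regret is bounded uniformly in $u$. By Lemma 2(a,c), $\Phi$ is convex and Lipschitz, satisfies (3), and has $h-b\le\Phi\le h$. For $w\in\partial\Phi(\theta)$ and $x\in\mathcal X$, Lemma 2(b) gives
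$$\Phi(\theta+x)\le2\Phi(\theta)-\Phi(\theta-x)+2\lambda\le\Phi(\theta)+\langle x,w\rangle+2\lambda.$$
Lemma 1 bounds the regret by $b+2\lambda n=B(2n)$. ∎

The algorithm of Part 2 is itself an instance of (2), with $\Psi_t(w)=\inf_{\lambda\ge0}\{\Psi(w,\lambda)+2(t-1)\lambda\}$. The extra coordinate takes the place of a schedule.

We now return to the setting of [19].

**Theorem 6.** Whenever $V_n<\infty$, lazy Mirror Descent with suitable $\Psi_1,\dots,\Psi_n$ has regret at most $2V_n$, and Mirror Descent with a suitable fixed $\Psi$ has regret at most $3V_n$.

Suppose further that $V_t\le Vt^{1-1/q}$ for all $t$, where $V>0$ and $q\in[2,\infty)$. Then for every $n\ge1$ there is a fixed $\Psi$ for which Mirror Descent on $\mathcal W$, lazy or not, has regret at most $\kappa Vn^{1-1/q}$, where
$$\kappa=\sqrt2\quad\text{if }q=2,\qquad \kappa=\min\Big\{3,\ 2^{1-1/q}+\frac{4\sqrt{\ln(2n+1)}}{n^{1/2-1/q}}\Big\}\quad\text{if }q>2.$$
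In particular, $\kappa<2$ once $n$ exceeds a threshold that depends only on $q$.

*Proof.* For the first two claims, use Lemma 3. Apply Theorem 5(1) to $V_n\lceil t/n\rceil$, and Theorem 5(3) to the larger bound $V_n(1+t/n)$.

For $q>2$, apply Theorem 5(3) to the second bound of Lemma 3, and compare with $3V_n$.

For $q=2$, apply Lemma 1 to $\Phi(\theta)=(G(\eta\theta)-V)/\eta$, with $G$ from Lemma 4. Here $b=V/\eta$ and $\mu=V\eta/2$. Taking $\eta=\sqrt{2/n}$ gives $V\sqrt{2n}$. ∎

## 7 Necessity of the Factor Two

**Theorem 7.** For every $\varepsilon\in(0,1)$ there are $C$, $q$ and $n_0$ such that, for every $n\ge n_0$, some pair of centrally symmetric polytopes $\mathcal W,\mathcal X$ has the following properties.

1. The bound $(1+\varepsilon)t+C$ is achievable. Moreover $V_t\le Vt^{1-1/q}$ for all $t$, with $V=(1+\varepsilon)n^{1/q}$. In particular, $V_n\le(1+\varepsilon)n$.
2. Every algorithm of the form (2), with arbitrary $\Psi_1,\dots,\Psi_n$, has regret at least $(2-\varepsilon)n$ on some sequence of length $n$.

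Thus neither occurrence of $2$ in the bounds $2B(u,n)$ and $B(u,2n)$ can be lowered, even for a single horizon and a bound that does not depend on $u$. For lazy Mirror Descent, $2$ is also the best constant in Theorem 6 that is valid for all $q$ and all large $n$.

**The construction.** Fix an integer $k\ge13$, and put $\delta=1/k$ and $m=16k^3$. Take the complete rooted tree of depth $m$ in which the set $\mathrm{ch}(b)$ of children of each internal node $b$ is labelled by $\{1,\dots,k\}^n$. There is one coordinate for each node other than the root. Let $u_a$ be the indicator of the path from the root to $a$, so that $u_{\rm root}=0$. Set
$$\mathcal W=\operatorname{conv}\{\pm u_a\},\qquad\mathcal X=\operatorname{conv}\Big(\mathcal W\cup\bigcup_b[-1,1]^{\mathrm{ch}(b)}\Big),$$
where each cube is extended by zero to the remaining coordinates.

Suppose the adversary has revealed a node $b$ and is slowly revealing one of its children. Playing $u_b$ incurs regret $1$ per round, while spreading unit mass over the children incurs almost $2$. A good algorithm therefore discards thinly spread mass. The gradient of a convex potential cannot do this at most levels, because its increments along a path must add up to nearly the full length of the path.

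**Lemma 8.** For this pair, $(1+\delta)t+2m^2/\delta$ is achievable. Also, $V_t\le D\sqrt{nt}$ for all $t$, where $D=m\sqrt{2\ln(4k^m)}$.

**Lemma 9.** If $n\ge k$, every algorithm of the form (2) has regret at least $(2-13\delta)n$ on some sequence of length $n$.

*Proof of Theorem 7.* Take $k\ge13/\varepsilon$ and $C=2m^2/\delta$. Choose $q\ge4$ with $D^{4/q}\le1+\delta$, and then $n_0\ge k$ with $C\le\delta n_0^{1/q}$. Given the two lemmas, only the bound on $V_t$ remains to be checked.

If $t\ge D^4n$, then
$$V_t\le D(n/t)^{1/2-1/q}\,n^{1/q}t^{1-1/q}\le n^{1/q}t^{1-1/q}.$$
If $1\le t\le D^4n$, then
$$V_t\le(1+\delta)t+C\le\big((1+\delta)^2+\delta\big)n^{1/q}t^{1-1/q}\le(1+\varepsilon)n^{1/q}t^{1-1/q}.\qquad∎$$

## 8 Examples

**Unbounded domains and unequal priorities.** If $\mathcal W$ is unbounded, then $V_n=\infty$ and the theorems of [19, 9] give no information. Theorem 5 still applies to every parameter-free guarantee, such as those of [12, 10], in any norm. It also applies to every trade-off between experts on the Pareto frontier [11]. Some dependence on time is needed here. Algorithms that depend only on cumulative loss differences cannot combine constant regret to the average expert with sublinear regret to the best one, although other algorithms can [5].

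**Unknown horizon.** Suppose $V_t\le Vt^{1-1/q}$ for all $t$, with $q>2$. Lemma 3 and Theorem 5(2) give one regularizer on $\mathcal W\times\mathbb R_+$ whose regret is at most $(2^{1-1/q}+o(1))Vn^{1-1/q}$ at all times $n$. The step size is constant and there are no restarts.

**Second-order bounds.** Many bounds depend on $\sum_t\|x_t\|^p$ with $p>1$, or on $\sum_tx_tx_t^\top$, rather than on $n$. For such bounds the factor two disappears.

**Proposition 10.** Let $\mathcal W$ be bounded. Let $\rho:\mathcal X\to\mathbb R^k$ satisfy $\rho(\delta x)=o(\delta)$ as $\delta\downarrow0$, for each $x$. Let each $B(u,\cdot)$ be concave and $L$-Lipschitz on $\mathbb R^k$. Suppose some algorithm guarantees $R_n(u)\le B(u,\sum_{t\le n}\rho(x_t))$ for all $n\ge0$ and all $u$. Then lazy Mirror Descent on $\mathcal W\times\mathbb R^k$, with a fixed regularizer and gradients $(x_t,\rho(x_t))$, guarantees the same bound.

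*Proof.* Following the construction of [8], let
$$U(\theta,S)=\sup\ \mathbb E\Big[\Big\langle\theta-\sum_{i\le\tau}x_i,u\Big\rangle-B\Big(u,S+\sum_{i\le\tau}\rho(x_i)\Big)\Big].$$
The supremum is over $\mathcal X$-valued martingale differences on finite probability spaces, bounded stopping times $\tau$, and random $u\in\mathcal W$. As in Lemma 2, $U$ is jointly convex, satisfies (3) in $\theta$, and has $U(0,0)\le0$ and $U(\theta,S)\ge\langle\theta,u\rangle-B(u,S)$. It is also $L$-Lipschitz in $S$, so it is finite and continuous.

Prepend a step equal to $x$ with probability $\delta/(1+\delta)$ and to $-\delta x$ otherwise. This gives
$$\delta\,U(\theta-x,S+\rho(x))+U(\theta+\delta x,S+\rho(-\delta x))\le(1+\delta)U(\theta,S).$$
For $w\in\partial_\theta U(\theta,S)$, the second term on the left is at least $U(\theta,S)+\delta\langle x,w\rangle-o(\delta)$. Letting $\delta\downarrow0$,
$$U(\theta-x,S+\rho(x))\le U(\theta,S)-\langle x,w\rangle.$$
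Take as regularizer the conjugate of $(\theta,r)\mapsto U(\theta,-r)$. By (4), the algorithm plays such subgradients. Summing the last inequality over the rounds finishes the proof. ∎

## 9 Conclusion and Discussion

Over a symmetric data domain, restricting attention to lazy Mirror Descent costs a factor of exactly two in the worst case. The factor is the same whether one asks for the minimax value at one horizon or for a whole regret profile over all comparators and times.

Several questions remain. The lower bound covers every schedule of regularizers in the lazy update, but it does not cover Mirror Descent with active Bregman projections. We do not know whether a regularizer designed to exploit those projections can do better. The constant $2^{1-1/q}$ is shown to be optimal only in the limit $q\to\infty$, and the hard instances have dimension exponential in $n$. Finally, as in [19], the regularizers are defined by extremal problems, and we make no claim that they can be computed efficiently.

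## Appendix

**Proof of Lemma 1.** Fix $u\in\mathcal W$. Since $\Phi\ge h-b$, we have $\Psi(u)\le b$. Put
$$F(g)=\Psi(u)+\Phi(g)-\langle g,u\rangle\ge0.$$
Because $\Phi=\Phi^{**}$, the condition $g_t\in\partial\Psi(w_t)$ is equivalent to $w_t\in\partial\Phi(g_t)$. By (1) and Fenchel–Young, for $t\ge0$,
$$\begin{aligned}F(g_{t+1})&=\Psi(u)-\Psi(w_{t+1})-\langle g_{t+1},u-w_{t+1}\rangle\\&\le\Psi(u)-\Psi(w_{t+1})-\langle g_t-x_t,u-w_{t+1}\rangle\le F(g_t-x_t).\end{aligned}$$
In particular, $F(g_1)\le F(0)\le b$. For $t\ge1$, the hypothesis applied to $-x_t$ gives
$$F(g_t-x_t)\le F(g_t)-\langle x_t,w_t-u\rangle+\mu.$$
Summing proves the regret bound. The last assertion follows from (4), with $g_t=\theta_{t-1}$. ∎

**Proof of Lemma 2.** (a) Taking $\tau=0$ gives the lower bound. For the upper bound, fix a triple and feed the gradients $-\sigma_ix_i$ to an algorithm that achieves $B+\varepsilon$. On every path,
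$$\langle M,u\rangle-B(u,\tau)\le\varepsilon+\sum_{i\le\tau}\sigma_i\langle x_i,w_i\rangle.$$
The sum has mean zero, so $U(0,0)\le\varepsilon$ for every $\varepsilon>0$.

(b) Given two triples, form a new one whose first step is $\sigma_1x$. It then follows the first triple if $\sigma_1=1$ and the second if $\sigma_1=-1$. Take the supremum over both triples.

(c) For a fixed triple, the expectation in (5) is affine in $\theta$, with slope $\mathbb Eu\in\mathcal W$. If $B$ is concave, it is also jointly convex and nonincreasing in $s$. Convexity, monotonicity and (3) are preserved by suprema.

(d) We use induction on $t$; the case $t=0$ is (a). Every point of $t\mathcal X$ has the form $\theta+x$ with $\theta\in(t-1)\mathcal X$ and $x\in\mathcal X$. By (b),
$$U(\theta+x,t)\le2U(\theta,t-1)-U(\theta-x,t).$$
By (a), $U(\cdot,t)$ is bounded below on bounded sets, which completes the step. ∎

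**Proof of Lemma 3.** For the first claim, restart every $n$ rounds. In block $j$ use an algorithm with $n$-round regret at most $V_n+2^{-j}\varepsilon$. An unfinished block obeys the same bound, since it can be padded with zeros.

For the second claim we use exponential weights with decreasing rates, as in [3, 4]. Let expert $j\ge1$ be an algorithm with $j$-round regret at most $V_j+\varepsilon$, continued arbitrarily after round $j$. Let $L_{t,j}$ be its cumulative loss, and set
$$\pi_j=\frac1{j(j+1)},\qquad\eta_t=\frac1V\sqrt{\frac{2\ln(t+1)}t},\qquad H_t(\eta)=-\frac1\eta\ln\sum_j\pi_je^{-\eta L_{t,j}}.$$
Play the average of the experts with weights proportional to $\pi_je^{-\eta_tL_{t-1,j}}$.

The set $\mathcal W$ has diameter at most $2V_1\le2V$. Hence this average converges in norm to a point of $\mathcal W$, and the experts' losses in any one round lie in an interval of length $2V$. Hoeffding's lemma gives
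$$\langle x_t,w_t\rangle\le H_t(\eta_t)-H_{t-1}(\eta_t)+\eta_tV^2/2.$$
By the power mean inequality, $H_{t-1}$ is nonincreasing in $\eta$. Also, $\eta_t$ decreases in $t$ and $H_0=0$. Summing therefore gives
$$\sum_{t\le n}\langle x_t,w_t\rangle\le L_{n,n}+\frac{\ln(n(n+1))}{\eta_n}+\frac{V^2}2\sum_{t\le n}\eta_t.$$
Each of the last two terms is at most $V\sqrt{2n\ln(n+1)}$, which proves achievability. The function $\sqrt{t\ln(t+1)}$ is a geometric mean of nonnegative concave functions, so it is concave. ∎

**Proof of Lemma 4.** The hypothesis implies that $\mathcal W$ is bounded. Let $\mathcal C$ be the class of finite convex functions satisfying (3). Its members have a common Lipschitz constant. Let $Z$ be a standard Gaussian. In the manner of Nisio [14], define
$$T_af(\theta)=\sup_{x\in\mathcal X}\mathbb Ef(\theta+aZx).$$
The operator $T_a$ preserves $\mathcal C$, is monotone, and is nonexpansive in the supremum norm. It satisfies $T_af\ge f$ and $T_{\sqrt{a^2+a'^2}}f\le T_aT_{a'}f$.

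Let $\mathcal G$ be the family of all functions $T_{a_1}\cdots T_{a_j}h$ with $a_i>0$ and $\sum a_i^2=1$. Put $G=\sup\mathcal G$, so that $G\ge h$. Each member of $\mathcal G$ corresponds to a partition of $[0,1]$ into intervals of lengths $a_i^2$, and refining the partition increases the function. Thus $\mathcal G$ is directed upward.

*The value at zero.* Define $T_a^N$ like $T_a$, with $aZ$ replaced by $N^{-1/2}\sum_{i\le a^2N}\sigma_i$. By the central limit theorem in the Wasserstein-1 distance,
$$\sup_{f\in\mathcal C}\|T_a^Nf-T_af\|_\infty\to0.$$
The number $T^N_{a_1}\cdots T^N_{a_j}h(0)$ is a supremum of terms $N^{-1/2}\mathbb Eh(M)$, where $M$ is as in Section 4 and has at most $N$ steps. Feed the negatives of these steps, padded with zeros, to any algorithm. Its expected regret is $\mathbb Eh(M)$, so $\mathbb Eh(M)\le V_N$. It follows that $G(0)\le V$, and hence $G\in\mathcal C$.

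*Smoothness.* Let $f\in\mathcal G$, $x\in\mathcal X$, $0<a<1$ and $\beta=\sqrt{1-a^2}$. Since $h$ is positively homogeneous, $T_a[\beta f(\cdot/\beta)]$ belongs to $\mathcal G$. Convexity gives $f(y)\le\beta f(y/\beta)+(1-\beta)f(0)$. Therefore
$$\mathbb Ef(\theta+aZx)\le G(\theta)+(1-\beta)V.$$
The family $\mathcal G$ is directed and uniformly Lipschitz, so some increasing sequence in it converges to $G$ on the line $\theta+\mathbb Rx$. By monotone convergence, the last inequality holds with $G$ in place of $f$. Apply it $N$ times with $a=r/\sqrt N$, and let $N\to\infty$. This yields
$$\mathbb EG(\theta+rZx)\le G(\theta)+Vr^2/2\qquad(r>0).$$

Consequently $\varphi(s)=G(\theta+sx)-Vs^2/2$ satisfies $\mathbb E\varphi(s+rZ)\le\varphi(s)$ for all $s$ and $r$. Every mollification of $\varphi$ satisfies the same inequality, and letting $r\downarrow0$ shows that its second derivative is nonpositive. So $\varphi$ is concave.

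For $w\in\partial G(\theta)$ we also have $\varphi(s)\ge\varphi(0)+s\langle x,w\rangle-Vs^2/2$. A supporting line of $\varphi$ at $0$ must therefore have slope $\langle x,w\rangle$. Hence $\varphi(s)\le\varphi(0)+s\langle x,w\rangle$, as required. ∎

**Proof of Lemma 8.** Glue two copies of the tree at the root. Let $P$ be the convex hull of the path indicators in the doubled tree, including $0$. Equivalently, $P$ consists of the vectors $p\ge0$ with $\sum_{c\in\mathrm{ch}(b)}p(c)\le p(b)$ for every $b$, where $p(\mathrm{root})$ is read as $1$. Every $p\in P$ has mass at most $1$ on each level, and $\|p\|_2^2\le m$. The linear map $A$ that subtracts the second copy from the first sends $P$ onto $\mathcal W$.

Put $K=4m/\delta$ and $\gamma=1/(2m)$. Starting from $p_1=0$, the algorithm computes
$$p_{t+1}=\operatorname*{argmin}_{p\in P}\ \langle x_t,Ap\rangle+\tfrac K2\|p-p_t\|_2^2.$$
It plays $w_t=Az_t$, where $z_t=(p_t-\gamma)_+$ coordinatewise.

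This play is feasible. If $p_t(c)>\gamma$ for some child $c$ of $b$, then $\sum_{c\in\mathrm{ch}(b)}z_t(c)\le p_t(b)-\gamma$. Otherwise that sum is zero. In either case the constraint at $b$ holds, so $z_t\in P$.

Let $d_t=\|p_{t+1}-p_t\|_2$. Optimality of $p_{t+1}$ gives, for every $p\in P$,
$$\langle x_t,A(p_{t+1}-p)\rangle\le\tfrac K2\big(\|p-p_t\|_2^2-\|p-p_{t+1}\|_2^2-d_t^2\big).\tag{6}$$
We claim also that
$$\langle x,A(z_t-p_{t+1})\rangle\le1+2\sqrt{2m}\,d_t\qquad(x\in\mathcal X).\tag{7}$$
It suffices to check the vectors that generate $\mathcal X$.

If $x=\pm u_a$, at most $2m$ coordinates of the doubled tree are involved. The left side of (7) is then at most $2m\gamma+\sqrt{2m}\,d_t$.

If $x\in[-1,1]^{\mathrm{ch}(b)}$, let $S$ be the union of the two copies of $\mathrm{ch}(b)$. The left side of (7) is at most $\sum_{c\in S}|z_t(c)-p_{t+1}(c)|$. A coordinate with $p_t(c)\le\gamma$ contributes $p_{t+1}(c)$. Since $S$ lies in a single level, it has at most $2m$ other coordinates. Each of these contributes at most
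$$\gamma+|p_t(c)-p_{t+1}(c)|\le p_{t+1}(c)+2|p_t(c)-p_{t+1}(c)|.$$
Now $\sum_{c\in S}p_{t+1}(c)\le1$, and Cauchy–Schwarz gives (7).

Add (6) and (7), and use $2\sqrt{2m}\,d_t-\frac K2d_t^2\le4m/K=\delta$. After $t$ rounds the regret is at most $(1+\delta)t+Km/2$, which is the first claim.

For the second claim, $\mathcal W$ has $N\le4k^{nm}$ vertices, whose losses lie in $[-m,m]$. Exponential weights over these vertices has regret at most $m\sqrt{2t\ln N}$ at horizon $t$ [3, Theorem 2.2]. This is at most $D\sqrt{nt}$. ∎

**Proof of Lemma 9.** We may assume that the regret is less than $2n$ on every sequence. We describe sequences by their gains $y_t=-x_t$, so that $\theta_t=\sum_{i\le t}y_i$. Write
$$|w|_b=\sum_{c\in\mathrm{ch}(b)}|w(c)|.$$
Every $w\in\mathcal W$ satisfies $|w|_b\le1$ and $|\langle u_a,w\rangle|\le\operatorname{depth}(a)$.

Let $\Phi_t(\theta)=\sup_{w\in\mathcal W}\{\langle\theta,w\rangle-\Psi_t(w)\}$. The algorithm is defined on the zero sequence, so $\Psi_t$ attains its minimum. We may therefore normalize $\Phi_t(0)=0$. The function $\Phi_t$ is finite and convex, and it satisfies (3). Hence $|\Phi_t|\le h$, and all its subgradients lie in $\mathcal W$. By (2), $w_t\in\partial\Phi_t(\theta_{t-1})$. Put $s=\lceil\delta n\rceil$, so that $s\le2\delta n$.

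*Step 1: the potential is large at the leaves.* Fix a leaf $a$. Call a round $t\le n$ *bad* if $\Phi_t(su_a)<(1-\delta)sm$. Suppose there are at least $J=\lceil\delta s/4\rceil$ bad rounds. Play $y_t=u_a$ in the first $J$ of them, and $y_t=0$ in all other rounds.

In each of these $J$ rounds, $\theta_{t-1}=ju_a$ with $j<\delta s/4$. Hence
$$(1-\delta)sm>\Phi_t(ju_a)+(s-j)\langle u_a,w_t\rangle\ge s\langle u_a,w_t\rangle-2jm,$$
and so $\langle u_a,w_t\rangle\le(1-\delta/2)m$. The regret against $u_a$ is then at least $J\delta m/2\ge\delta^3mn/8=2n$, a contradiction.

Each leaf therefore has fewer than $\delta s/4\le\delta n/4$ bad rounds. For a uniformly random leaf $a$, set
$$\alpha_t=\mathbb E\Big[1-\frac{\Phi_t(su_a)}{sm}\Big].$$
The quantity in brackets lies in $[0,2]$, and is at most $\delta$ unless $t$ is bad for $a$. Thus
$$\alpha_t\ge0,\qquad\sum_{t\le n}\alpha_t\le\tfrac32\delta n.\tag{8}$$

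*Step 2: a large increment forces mass onto the children.* For a node $c$ with parent $b$, put
$$I_t(c)=\frac{\Phi_t(su_c)-\Phi_t(su_b)}s.$$
Let $y$ be supported on $\mathrm{ch}(b)$, with $y(c)=\|y\|_\infty=\ell\ge s$. We claim that
$$|w|_b\ge2I_t(c)-1\qquad\text{for every }w\in\partial\Phi_t(su_b+y).\tag{9}$$
Take $v\in\partial\Phi_t(su_c)$. Since $u_c-u_b$ is the coordinate vector of $c$, the subgradient inequality gives $v(c)\ge I_t(c)$. Since $|v|_b\le1$, we have $\langle y,v\rangle\ge\ell(2v(c)-1)$. The subgradient inequalities for $w$ and for $v$ now give
$$\begin{aligned}\ell|w|_b\ge\langle y,w\rangle&\ge\Phi_t(su_b+y)-\Phi_t(su_b)\\&\ge sI_t(c)+\langle y,v\rangle-sv(c)\\&\ge sI_t(c)+(2\ell-s)v(c)-\ell\ \ge\ \ell\,(2I_t(c)-1).\end{aligned}$$
This proves (9).

*Step 3: the adversary.* Choose a depth uniformly from $\{1,\dots,m\}$, and then a node $c$ uniformly at that depth. Let $b$ be its parent. The label $(c_1,\dots,c_n)$ of $c$ is uniform on $\{1,\dots,k\}^n$ and independent of $b$. The node $c$ is distributed as a uniform non-root node on the path to a uniform leaf. The increments telescope along that path, so
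$$\mathbb EI_t(c)=1-\alpha_t.\tag{10}$$

For $t\le s$, play $y_t=u_b$. For $t>s$, let $y_t$ be supported on $\mathrm{ch}(b)$, with
$$y_t(c')=\begin{cases}1&\text{if }c'_t=c_t,\\-\operatorname{sign}w_t(c')&\text{otherwise.}\end{cases}$$
The regret against $u_c$ in round $t$ is $r_t=\langle y_t,u_c-w_t\rangle$. It is nonnegative in every round.

For $t>s$, the play $w_t$ is determined by $b,c_1,\dots,c_{t-1}$. Given these, each child $c'$ has $c'_t=c_t$ with probability $\delta$. Since $\langle y_t,u_c\rangle=1$,
$$\mathbb Er_t\ge1+(1-2\delta)\,\mathbb E|w_t|_b\ge1+\mathbb E|w_t|_b-2\delta.$$

For $t>2s$ we have $\theta_{t-1}=su_b+y$, where $y$ is as in Step 2 with $\ell=t-1-s$. By (9) and (10), $\mathbb Er_t\ge2-2\delta-2\alpha_t$. Summing over $t$ and using (8),
$$\mathbb ER_n(u_c)\ge(1-4\delta)(2-2\delta)n-3\delta n\ge(2-13\delta)n.$$
Some choice of $c$ attains this bound. ∎
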